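# Avoidable Takeoff and Landing Risk in Split Helicopter Pickup: Lower Bounds and Matching Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every passenger collected from an offshore installation must take off and land once. A flight schedule controls only the rest of the risk, which comes from landings at other installations on the way. We determine how much helicopter capacity can increase this avoidable risk over that of the uncapacitated optimum. We assume that demands may be split, that no demand exceeds the capacity, and that the minimum number $m$ of flights is used. The worst-case factor lies between $\log_2 m$ and $\lceil\log_2 m\rceil+3$. The lower bound holds for all split schedules, while the upper bound needs only three visits per installation. With two visits per installation the factor is $m/4+O(1)$. We also treat total weighted risk, where an intermediate stop is up to $\lambda$ times as risky as a direct trip. With unrestricted visits, the worst-case factor is $\log_2\lambda-\log_2\log_2\lambda+O(1)$ if all installations have the same risk values, and $\Theta(\sqrt\lambda)$ if the values may differ.

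**Keywords:** helicopter transportation, split pickup, total waiting time, prefix codes, worst-case analysis.

## 1 Introduction

A helicopter that collects employees from several offshore installations exposes those already on board to a further landing and takeoff at every stop. Qian, Strusevich, Gribkovskaia and Halskau [1] measure the risk of a schedule by the total number of passenger takeoff and landing pairs. If capacity is ignored, the Shortest Processing Time (SPT) rule gives a safest schedule with $m$ flights. Their Algorithm Split2 makes this schedule feasible by splitting demands, and increases the risk by a factor of at most $2-1/m$.

The proof of that bound allows an increase of the order of the number of passengers, even if almost everybody travels directly in the SPT schedule. Algorithm Split2 may also send many flights to one installation, which [1] regards as a drawback. The alternative in [1], Algorithm Split1, makes at most two visits per installation but comes with no performance guarantee. Weighted versions of the problem are left there for future research.

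Related work concerns other scenarios. Gribkovskaia et al. [2] study non-split pickup and delivery, and Rustogi and Strusevich [3] study the effect of adding machines in uncapacitated scheduling. We know of no published bounds for the split scenario beyond those of [1].

In this paper we ask how much of the increase in risk is necessary. We keep the split scenario of [1], with the following assumptions:

- the number of flights is the smallest that provides a seat for everybody;
- no single demand exceeds the helicopter capacity, as in the experiments of [1].

Suppose that the SPT schedule has risk $1+\varepsilon$ per passenger, where $0<\varepsilon\le1$. We show that three visits per installation suffice for a risk of at most $1+\varepsilon(\log_2(1/\varepsilon)+6)$ per passenger. There are instances with arbitrarily small $\varepsilon$ on which no split schedule does better than $1+\varepsilon(\log_2(1/\varepsilon)-1)$. With two visits, the best guarantee tends to $5/4$ rather than to $1$. Our upper bounds improve on that of [1] when $\varepsilon$ is small, and do not replace it when $\varepsilon$ is large.

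Section 2 formulates the problem and summarizes the results. Section 3 treats three or more visits, Section 4 two visits, and Section 5 weighted risk. Section 6 concludes.

## 2 Problem Formulation and Links with Machine Scheduling and Prefix Coding

We are given a capacity $Q$ and $n$ installations with positive integer demands $Q\ge p_1\ge\cdots\ge p_n$. Let $P=\sum_jp_j$ and $m=\lceil P/Q\rceil\ge2$. A *feasible schedule* collects everybody by $m$ flights of load at most $Q$. It is a *$d$-visit schedule* if no installation is visited by more than $d$ flights, where $d=\infty$ means no restriction. Logarithms are to base 2, and $\log^+x=\max\{0,\log x\}$.

The *position* of a visit, and of the passengers who board there, is the number of later visits of the same flight. Let $L(S)$ be the sum of the positions of all passengers in schedule $S$. The total risk of [1] is

$$R(S)=P+L(S).$$

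We call $L(S)$ the *avoidable risk*. It is the number of passenger landings offshore and, in scheduling terms, the total waiting time.

In the SPT schedule, flight $i$ visits installation $i+rm$ in position $r=0,1,\ldots$. This is an optimal non-split schedule if capacity is ignored [4]. Let $L_0$ be its avoidable risk. We assume $L_0>0$, since otherwise the SPT schedule is feasible. Define $\rho_d(m)$ as the supremum, over instances with $m$ flights, of the least value of $L(S)/L_0$ among $d$-visit schedules. The condition $p_1\le Q$ is needed here: for $Q=2$ and demands $3,1$ we have $L_0=0$, but every feasible schedule has $L(S)>0$.

In a flight, passengers of the last installation cost nothing, and the others cost $1,2,3,\ldots$ according to position. A flight can collect several small groups and leave behind one larger group at its last installation. Repeating this operation builds a tree whose branches cost $1,2,3,\ldots$. These are the letter costs of the 1-ended prefix codes of Berger and Yeung [5]; see Golin and Li [6]. Our main lower bound adapts the classical entropy bound for unequal letter costs [7] to schedules, which need not be trees.

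Table 1 lists the results. The parameter $\lambda$ is defined in Section 5.

Table 1: Worst-case ratio of the best feasible schedule to the uncapacitated optimum

| Measure | $d=2$ | $3\le d\le\infty$ |
|---|---|---|
| avoidable risk | from $(m+2)/4$ to $m/4+7$ | from $\log m$ to $\lceil\log m\rceil+3$ |
| weighted risk, common values | $\lambda/4+O(1)$ | $\log\lambda-\log\log\lambda+O(1)$ |
| weighted risk, individual values | not determined | $\Theta(\sqrt\lambda)$ for $d=\infty$ |

The algorithms of Sections 3 and 4 share the following preparation. Add $mQ-P$ dummy passengers to installations $1,\ldots,m$, keeping their demands at most $Q$, and renumber these installations. This does not change $L_0$. Deleting the dummies and any empty visits from a final schedule cannot increase its risk.

In the SPT schedule, call installation $i$ the *anchor* of flight $i$. The other passengers of that flight are *transit passengers*. Let $g_i$ be their number and $L_i$ their contribution to $L_0$. Define the *excess* $e_i=p_i+g_i-Q$, so that $\sum_ie_i=0$, and put

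$$U=\{i:e_i>0\},\quad V=\{i:e_i<0\},\quad X=\sum_{i\in U}e_i,\quad E=\max_ie_i,\quad D=-\min_ie_i.$$

We may assume $X>0$. Flight $m$ has the smallest load, $Q-D$. Since $p_i\le Q$ and $p_{i+rm}\le p_{rm}$ for $r\ge1$, we have

$$e_i\le g_i\le\min\{L_i,\,Q-D\},\qquad\text{and hence}\qquad E+D\le Q,\quad X\le L_0. \tag{1}$$

Finally, tile $[0,X)$ twice by half-open intervals $J_i$ of length $|e_i|$, once with $i\in U$ and once with $i\in V$.

## 3 Three or More Visits

Our algorithm lets flights act as relays. A flight takes over passengers from other flights and gives up some of its own.

Give each nonempty intersection $J_a\cap J_b$, where $a\in U$ and $b\in V$, to the flight whose interval starts later, and to $b$ in case of a tie. The other flight is called the *partner* of the recipient. A flight is given at most one intersection, since that intersection contains the left end of its interval. Let $z_i$ be its length, with $z_i=0$ if there is none.

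The flights whose partner is $i$, listed from left to right, form the *group* $\Gamma_i$. The groups are disjoint and have fewer than $m$ members each. Writing $z(\Gamma)$ for the sum of $z$ over $\Gamma$, we have

$$\sum_iz_i=X,\qquad |e_i|=z_i+z(\Gamma_i). \tag{2}$$

Every member $i$ of a group, except possibly the last, has $z_i=|e_i|$.

Line up the passengers of each SPT flight by installation, with the anchor first. When a flight *hands over* passengers, it takes them from the front of what remains of this line, and the receiving flight collects them at their installations. Received passengers are never handed on.

**Algorithm Relay**

**Step 1.** Find the SPT schedule, the values $z_i$ and the groups.

**Step 2.** For each $b\in V$ with nonempty group $\Gamma_b=(a_0,\ldots,a_{k-1})$ do

(a) For $s=0,1,\ldots$ and each multiple $t\ge0$ of $2^{s+1}$ with $t+2^s<k$, let $a_{t+2^s}$ hand over $\sum_vz_{a_v}$ passengers to $a_t$, where $t+2^s\le v<\min\{t+2^{s+1},k\}$. Insert the new visit immediately before the anchor of $a_t$. This transfer has *stage* $s$.

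(b) Let $a_0$ hand over $z(\Gamma_b)$ passengers to $b$.

**Step 3.** For each $a\in U$ with nonempty group $\Gamma_a=(b_1,\ldots,b_k)$, make $a$ the parent of $b_1$, and $b_{\lfloor t/2\rfloor}$ the parent of $b_t$ for $t\ge2$. The parent of $b_t$ hands over to $b_t$ as many passengers as the sum of $z$ over $b_t$ and its descendants in $\Gamma_a$. This transfer has stage $\lfloor\log t\rfloor$.

**Step 4.** Sequence each flight of $V$ in non-increasing order of SPT position. In a tie, put its own installation last, and that of its parent just before. Call the resulting schedule $S_3$ and stop.

Apart from sorting the demands, the algorithm takes $O(n)$ time.

**Example 1.** Let $Q=8$, with demands $8,8,8,4,1,1,1,1$. The excesses are $1,1,1,-3$, and the nonempty groups are $\Gamma_1=(4)$ and $\Gamma_4=(2,3)$. Flight 3 hands one passenger to flight 2. Flight 4 receives two passengers from flight 2 and one from flight 1. The resulting pickups, in visiting order, are $(1,7)$, $(1,1,6)$, $(1,7)$ and $(1,2,1,4)$.

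**Theorem 1** *Schedule $S_3$ is a feasible 3-visit schedule, and*

$$\frac{L(S_3)}{L_0}\le\min\left\{\lceil\log m\rceil+3,\ \log^+\frac{P}{L_0}+6\right\}. \tag{3}$$

**Proof:** By construction and (2), each flight $i$ hands over exactly $e_i$ more passengers than it receives. Its final load is therefore $Q$.

We check that the passengers to be handed over exist. A flight $a\in U$ receives at most $D\le Q-g_a$ passengers. Hence it hands over at most $Q-g_a+e_a=p_a$, all from its anchor. A flight of $V$ hands over at most $E\le Q-D$ passengers, which does not exceed its SPT load. Every flight hands passengers to at most two others, so no installation is visited more than three times.

To bound the risk, keep emptied anchors as visits for the time being. In a flight of $V$, the own anchor has position 0, the anchor of the parent has position at most 1, and the visit from Step 2(b) has position at most 2. Thus the passengers moved in Step 2(b) cost at most $2X$ in total. The anchor passengers in a transfer of Step 3 cost at most the size of the transfer, which we call its *charge*. A transit passenger of a flight of $V$ with SPT position $r\ge1$ ends in position at most $2r+2\le4r$.

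In a flight of $U$, an insertion in Step 2(a) increases the risk by the number of passengers who then land at the anchor. We take this number as the charge of the transfer. It equals

$$g_{a_t}+\sum_{t<v<\min\{t+2^{s+1},\,k\}}z_{a_v}\ \le\ g_{a_t}+D\ \le\ Q. \tag{4}$$

Let $C_s$ be the total charge of stage $s$. Let $L_U$ and $L_V$ be the sums of $L_i$ over $U$ and $V$. We have shown that

$$L(S_3)\le L_0+3L_V+2X+\sum_{s\ge0}C_s. \tag{5}$$

Put $h_i=z_i$ for $i\in V$, and $h_i=z_i+g_i-e_i\ge z_i$ for $i\in U$. The receiver $a_t$ in (4) is not the last member of its group, so $h_{a_t}=g_{a_t}$. Consequently each charge is at most the sum of $h$ over a block of indices $[t,t+2^{s+1})$ in Step 2, or over a subtree in Step 3. The blocks and subtrees of one stage are disjoint, so by (1) and (2),

$$C_s\le\sum_{i\in U\cup V}h_i=\sum_{i\in U}g_i\le L_U. \tag{6}$$

Since also $X\le L_U$, inequality (5) gives

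$$L(S_3)\le4L_0+\sum_{s\ge1}C_s.$$

Stage $s$ is empty unless $2^s<m$. With (6), this proves the first bound in (3).

Next, a group of $k$ flights contributes at most $kQ/2^s$ to $C_s$. In Step 2 it has at most $k/2^s$ transfers of stage $s$, each charged at most $Q$. In Step 3 its transfers of stage $s$ have total size at most $E\le Q$, and exist only if $k\ge2^s$. Hence $C_s\le L_0\min\{1,A/2^s\}$, where $A=mQ/L_0$.

If $A=2^{j+f}$ with an integer $j\ge0$ and $0\le f<1$, then

$$\sum_{s\ge1}\min\{1,A/2^s\}=j+2^f\le\log A+1.$$

If $A<1$, the sum is below 1. Since $mQ<2P$, the second bound follows. ∎

We now show that no algorithm can do much better, however many visits it uses. Let $H(x)=x\log(Q/x)$, with $H(0)=0$, and define

$$\varphi(x)=\begin{cases}H(x),&0\le x\le Q/2,\\ Q-H(Q-x),&Q/2\le x\le Q.\end{cases}$$

**Lemma 1** *If $P=mQ$, then every feasible schedule $S$ satisfies $R(S)\ge\sum_j\varphi(p_j)$.*

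**Proof:** The function $H$ is subadditive, and $H(x)\ge x$ for $x\le Q/2$. By concavity $H(x)+H(Q-x)\le Q$, so

$$\varphi(x)\le Q-H(Q-x)\qquad\text{for all }x\in[0,Q]. \tag{7}$$

The function $\varphi$ is also subadditive. Let $x\ge y\ge0$ and $z=Q-x-y\ge0$. Then $\varphi(x)+\varphi(y)-\varphi(x+y)$ equals

- $H(x)+H(y)-H(x+y)$, if $z\ge Q/2$;
- $H(y)+H(z)-H(y+z)$, if $x\ge Q/2$;
- $H(x)+H(y)+H(z)-Q$, if $x,y,z\le Q/2$.

Each of these expressions is nonnegative.

All flights of $S$ are full. Consider one whose pickups, sorted by size, are $x_0\ge x_1\ge\cdots$, and put $y=Q-x_0$. Its avoidable risk is at least $\sum_rrx_r$. If $y>0$, Jensen's inequality gives

$$\sum_{r\ge1}x_r\log\frac{2^{-r}y}{x_r}\le y\log\sum_{r\ge1}2^{-r}\le0.$$

Thus $\sum_rrx_r\ge\sum_{r\ge1}H(x_r)-H(y)$, and this is trivial if $y=0$. Since $x_r\le Q/2$ for $r\ge1$, inequality (7) shows that the total risk of the flight is at least

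$$Q-H(Q-x_0)+\sum_{r\ge1}H(x_r)\ge\sum_{r\ge0}\varphi(x_r).$$

Sum over the flights, and apply subadditivity to the parts of each demand. ∎

**Theorem 2** *For every $m\ge2$ there is an instance with $m$ flights on which every feasible schedule satisfies*

$$\frac{L(S)}{L_0}\ge\log m=\log\frac P{L_0}-1.$$

*Consequently, $\log m\le\rho_d(m)\le\lceil\log m\rceil+3$ for $3\le d\le\infty$.*

**Proof:** Let $Q=2m$. Take $m-1$ installations of demand $2m$, one of demand $m$, and $m$ of demand 1. Then $P=2m^2=mQ$ and $L_0=m$. By Lemma 1,

$$R(S)\ge2m(m-1)+m+m\log(2m)=P+m\log m.$$

The upper bound on $\rho_d(m)$ is given by Theorem 1. ∎

On this instance, Algorithm Split2 of [1] gives one flight $m$ pickups of a single passenger, in addition to its anchor. Even after optimal sequencing, its ratio is at least $(m+1)/2$. Theorem 1 thus replaces a ratio that is at least linear by a logarithmic one.

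## 4 Two Visits

Like Algorithm Split1 of [1], our second algorithm concatenates the SPT flights and applies McNaughton's wrap-around rule [8]. The difference is the order of concatenation.

**Lemma 2** *The flights can be ordered in polynomial time so that the partial sums $F_1,\ldots,F_m$ of their excesses satisfy $|F_t|\le Q$ and*

$$\sum_t|F_t|\le X+\frac{m\Delta}4,\qquad\text{where }\Delta=\max\{E,D\}.$$

**Proof:** Put the flights with zero excess first. Extend both tilings periodically to the real line, and shift the second by $\theta\in[0,X)$. Exclude the finitely many $\theta$ for which two midpoints of intervals coincide.

Let $a(x)$ and $b(x)$ be the endpoints nearest to $x$ in the first and second tiling, respectively. The function $f(x)=a(x)-b(x)$ is a step function of period $X$, and it jumps by $e_i$ at the midpoint of $J_i$. By (1), $|f|\le(E+D)/2\le Q/2$.

Let $f_i$ be the value of $f$ just after that midpoint. Then $|f_i|\le|e_i|/2+\delta_i$, where $\delta_i$ is the distance from the midpoint to the nearest endpoint of the other tiling. The average of $\delta_i$ over $\theta$ is $\sum_ke_k^2/(4X)\le\Delta/4$, where $k$ runs over the other tiling. Hence for some $\theta$ we have $\sum_i|f_i|\le X+m\Delta/4$.

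Choose a flight $c$ such that $f_c$ is a median of the values $f_i$. List the flights in the cyclic order of their midpoints, starting after $c$. The partial sums are the numbers $f_i-f_c$. They have absolute value at most $Q$, and $\sum_i|f_i-f_c|\le\sum_i|f_i|$.

The cyclic order changes at only $O(m^2)$ values of $\theta$, so all these orders and all starting points can be tried. ∎

**Algorithm Wrap**

**Step 1.** Renumber the SPT flights in the order of Lemma 2. Line up all passengers by flight, and by installation within a flight.

**Step 2.** Cut the line into $m$ consecutive blocks of $Q$ passengers. New flight $t$ collects block $t$.

**Step 3.** Sequence new flight $t$ in non-increasing order of SPT position. In a tie, use the order of old flights $t+1$, $t-1$, $t$. Call the resulting schedule $S_2$ and stop.

**Theorem 3** *Schedule $S_2$ is a feasible 2-visit schedule, and*

$$L(S_2)\le\min\left\{\left(\frac m4+7\right)L_0,\ \frac P4+8L_0\right\}. \tag{8}$$

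*For every $m\ge2$ there is an instance with $m$ flights and $L_0=P/(m+1)$ on which every 2-visit schedule satisfies $L(S)\ge(m+2)L_0/4>P/4$.*

**Proof:** An installation occupies at most $Q$ consecutive places in the line, so it meets at most two blocks.

Put $F_0=0$. Old flight $t$ ends at place $tQ+F_t$. Since $|F_t|\le Q$, block $t$ contains passengers only of old flights $t-1$, $t$ and $t+1$. A transit passenger with SPT position $r\ge1$ therefore ends in position at most $3r+2\le5r$.

An anchor passenger who stays with the same flight has position 0. At most $\sum_t|F_t|$ anchor passengers change flight. They have position at most 1, unless they pass from $t+1$ to $t$ while $F_{t-1}>0>F_t$. In that case their position is at most 2, and their number is at most $-F_t\le-e_t$. So there are at most $X$ such passengers in total, and

$$L(S_2)\le5L_0+\sum_t|F_t|+X\le7L_0+m\Delta/4.$$

By (1), $\Delta\le\min\{L_0,Q\}$. Thus $m\Delta\le mL_0$ and $m\Delta\le(m-1)Q+L_0<P+L_0$, which proves (8).

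For the lower bound, take $Q=m+1$ and $m+1$ installations of demand $m$. Then $L_0=m$ and all flights are full. Choose an optimal 2-visit schedule with the fewest visits, and form the bipartite graph that joins each flight to the installations it visits.

This graph has no cycle, by an exchange argument familiar from split delivery routing [9]. Alternately increasing and decreasing the pickups along a cycle preserves all demands and loads. For fixed routes, the risk is linear in the change. We could therefore remove a visit without increasing the risk.

A component with $a$ installations and $b$ flights satisfies $am=b(m+1)$, so $a=m+1$ and $b=m$. The graph is thus a tree with $2m$ edges. Each flight makes at least two visits, hence exactly two. Each installation has at most two visits, so the tree is a path that starts and ends at installations. The $t$-th flight on the path must collect $m+1-t$ passengers at one installation and $t$ at the next. Therefore

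$$L(S)\ge\sum_{t=1}^m\min\{t,m+1-t\}=\left\lfloor\frac{(m+1)^2}4\right\rfloor\ge\frac{m(m+2)}4.\qquad∎$$

On this instance, dividing one demand equally among all flights gives $L(S)=L_0$. The whole loss is therefore caused by the limit on visits.

## 5 Weighted Risk

Let a takeoff and a landing at installation $j$ have risks $\alpha_j>0$ and $\beta_j\ge0$ per passenger, and let the heliport landing have risk $\gamma\ge0$. A direct trip from $j$ has risk $c_j=\alpha_j+\gamma$, and an intermediate stop there has risk $w_j=\alpha_j+\beta_j$.

The *cost* of a visit to $j$ is $w_j$ times the number of passengers on board at landing. If $W(S)$ is the total cost of all visits, then the weighted risk is

$$R_w(S)=K+W(S),\qquad K=\sum_jc_jp_j.$$

We assume $w_j\le\lambda c_j$ for all $j$, where $\lambda\ge1$. The model of [1] has $w_j=c_j=1$. The *benchmark* is the least weighted risk of a non-split schedule with $m$ flights, with capacity ignored. Worst cases in this section are taken over all $m$.

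**Corollary 1** *Let $c_j=1$ and $w_j=\lambda$ for all $j$. As $\lambda\to\infty$, the worst-case ratio of the best $d$-visit schedule to the benchmark is $\lambda/4+O(1)$ for $d=2$, and $\log\lambda-\log\log\lambda+O(1)$ for $3\le d\le\infty$.*

**Proof:** The ratio is $(P+\lambda L(S))/(P+\lambda L_0)$. For $d=2$ it is at most $\lambda/4+8$ by (8). On the instances of Theorem 3 its limit is at least $1+\lambda/4$.

For $d\ge3$, put $t=\lambda L_0/P$ and $\ell=\log\lambda$. By (3) the ratio is at most

$$6+\frac t{1+t}\log^+\frac\lambda t.$$

If $t\ge\ell$, this is at most $6+\log(\lambda/\ell)$. The same holds for $t<\ell$ and large $\lambda$, because then $t\log(\ell/t)\le0.54\,\ell\le\log(\lambda/\ell)$.

Conversely, take the instance of Theorem 2 with $m=\lceil\lambda/(2\ell)\rceil$. For large $\lambda$ we have $t=\lambda/(2m)\ge\ell/2$, and the ratio is at least

$$\frac t{1+t}\log m\ge\log m-2\ge\log(\lambda/\ell)-3.\qquad∎$$

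If the risk values depend on the installation, much more can be lost.

**Theorem 4** *For individual risk values with $w_j\le\lambda c_j$ and no limit on visits, the worst-case ratio of the best feasible schedule to the benchmark is $\Theta(\sqrt\lambda)$ as $\lambda\to\infty$.*

**Proof:** Let $S_0$ attain the benchmark. Put $W_0=W(S_0)$ and $Z=\sum_jw_jp_j+2W_0$. We construct a feasible schedule $S$ with

$$W(S)\le W_0+O\big(\sqrt{W_0Z}\big). \tag{9}$$

Since $Z\le2\lambda(K+W_0)$, this gives the upper bound.

A *batch* $(x,w)$ consists of $x>0$ passengers of one installation of weight $w$. By Smith's rule [10], the least cost $W(A)$ of collecting a set $A$ of batches is the sum of $\min\{wx',w'x\}$ over its unordered pairs. Following Cole et al. [11], represent a batch by the function $x\mathbf 1_{(0,w/x]}$ in $L^2(0,\infty)$, and a set by the sum of these functions. The inner product of two batches is $\min\{wx',w'x\}$. Hence

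$$\|A\|^2=\sum_Awx+2W(A)\le\Big(\sum_Aw\Big)\Big(\sum_Ax\Big), \tag{10}$$

$$W(A\cup Y)\le W(A)+W(Y)+\|A\|\,\|Y\|. \tag{11}$$

Shrinking or deleting a batch increases neither $W(A)$ nor $\|A\|$. The sets $A_i$ collected by the flights of $S_0$ satisfy $\sum_i\|A_i\|^2\le Z$.

*Removing the excess.* In each overloaded flight $i$, call the visit at which the load first exceeds $Q$ *critical*. Move all later batches to a pool. Let the critical visit have weight $w$, demand $p$, and $g$ passengers on board at landing. The remaining excess $y=g+p-Q$ is at most $\min\{g,p\}$.

If $g\ge Q/2$, move $y$ passengers of the critical installation to the pool as well. Every batch pooled so far comes from a visit that costs at least $Q/2$ times its weight. These batches therefore satisfy $Q\sum w\le2W_0$.

If $g<Q/2$, call the flight an *active relay* of weight $w$ and excess $y$. Then $p>Q/2$, so $wQ\le2\|A_i\|^2$. Also $\sum wy\le W_0$, where the sum is over the relays.

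*Merging the relays.* Divide the relays into classes by the weight ranges $[2^k,2^{k+1})$, $k\in\mathbb Z$. A relay *retires* by releasing as many passengers of its critical installation as its current excess. In rounds $s=0,1,\ldots$, do the following until no relay is active.

1. Every active relay with excess above $Q/4$ retires, and its batch goes to the pool.
2. Every relay that is now the only active one in its class retires. Its batch goes to the pool and is called *exceptional*.
3. The other active relays are paired within their classes. If a class has an odd number, one with the smallest $\|A_i\|$ is left unpaired. In each pair, one with the larger $\|A_i\|$ retires, and the other collects its batch.

The excess of a relay never exceeds $Q/2$, so the released passengers exist. Each round reduces the sum of $\|A_i\|^2$ over active relays by at least a third. At the start of round $s$ this sum is at most $(2/3)^sZ$.

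Excess moves only within a class, where weights differ by a factor below 2. Thus $\sum wx\le2W_0$ for the batches passed between relays in any one round. The same bound holds for all batches pooled by relays, taken together.

A receiver $i$ of weight $w$ in round $s$ has earlier received at most $s$ batches. They have weights below $2w$ and total size at most $Q/4$. By (10), their set has squared norm at most $swQ/2\le s\|A_i\|^2$. The current set of the receiver therefore has norm at most $(1+\sqrt s)\|A_i\|$. By (11) and the Cauchy–Schwarz inequality, all rounds together increase the cost by at most

$$\sum_{s\ge0}(1+\sqrt s)\sqrt{2W_0(2/3)^sZ}=O\big(\sqrt{W_0Z}\big).$$

*Emptying the pool.* The formerly overloaded flights now have load exactly $Q$, so the others have enough free seats for the pool. Line up the pooled batches and fill these seats flight by flight. The set $Y_i$ received by flight $i$ consists of at most two fragments of batches, some whole non-exceptional batches, and some whole exceptional batches. We bound the squared norms of these parts, summed over the flights.

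- The non-exceptional batches satisfy $Q\sum w\le2W_0+4\cdot2W_0$. By (10), the whole ones contribute at most $10W_0$.
- There is at most one exceptional batch per class, so those of weight at most $w$ have total weight at most $4w$. Any set of them therefore has squared norm at most $8\sum wx$. They contribute at most $16W_0$.
- The fragments contribute at most the sum of $wx$ over the pool, which is at most $12W_0$.

Each $Y_i$ has at most four parts, so $\sum_i\|Y_i\|^2=O(W_0)$. By (10), (11) and the Cauchy–Schwarz inequality, this step adds $O(W_0+\sqrt{W_0Z})$ to the cost. As $W_0\le Z$, we obtain (9).

For the lower bound, let $Q=\lfloor\sqrt\lambda\rfloor\ge2$. Take three installations with $(p_j,w_j)$ equal to $(Q,1)$, $(Q-1,Q)$ and $(1,Q)$, and let $\gamma=0$ and $c_j=w_j/\lambda$. Then $m=2$ and $K=(Q^2+Q)/\lambda\le2$. The routes $(3,1)$ and $(2)$ have total cost 1, so the benchmark is at most 3.

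In a feasible schedule both flights are full. One of them collects at least $(Q-1)/2$ passengers at installation 2 and must make another visit. If that visit comes earlier, the visit to installation 2 costs at least $Q$. If it comes later, it costs at least $(Q-1)/2$. The ratio is thus at least $(Q-1)/6$. ∎

## 6 Conclusions and Future Research

For split pickup with the minimum number of flights and no demand above capacity, we have determined the worst-case ratio of avoidable risk to its SPT value within an additive constant, for every limit $d\ge2$ on visits. A third visit per installation reduces this ratio from about $m/4$ to about $\log_2m$. Further visits reduce it by less than 4. For weighted risk with unrestricted visits, a bound independent of $m$ still holds, but it must grow with $\lambda$ at the rates in Table 1.

The following questions remain open:

- the exact values of $\rho_d(m)$, and in particular whether $\rho_3(m)=\rho_\infty(m)$;
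- the worst-case ratio for individual risk values under a fixed limit on visits;
- the corresponding bounds for simultaneous pickup and delivery.
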